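\documentclass[10pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\sc #1. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\cost}{{\rm cost}}
\newcommand{\Err}{{\rm Err}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\one}{{\mathbf 1}}
\def\mcF{\mathcal{F}}
\def\mcH{\mathcal{H}}
\def\mcO{\mathcal{O}}
\def\mcP{\mathcal{P}}
\def\mcQ{\mathcal{Q}}
\def\mcR{\mathcal{R}}

\title{A simple $(7/4+\epsilon)$-approximation algorithm for\\ capacitated cluster editing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of partitioning a complete edge-signed graph into clusters of at most $k$ vertices
so as to minimize the number of positive edges between clusters plus the number of negative edges within clusters.
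Ma et al.\ ({\em arXiv 2026}) recently presented a randomized $(\frac{356}{203}+\epsilon)$-approximation algorithm, where $\frac{356}{203}\approx 1.7537$.
Their proof uses a tuned conditional pivoting rule, polynomial inequalities that are left to an exact rational certificate, and an imported solver for the cluster linear program.
We give a short proof that can be checked by hand, with the slightly better ratio $\frac74+\epsilon$.
The main observation is that ordinary pivoting is enough if oversized clusters are split with attention to the signs.
A single elementary lemma on cuts of prescribed size provides both this splitting and the solution of the linear program.
The expected running time is $n^{O(1/\epsilon^2)}$, with an exponent independent of $k$.
\end{abstract}

\section{Introduction}
In the correlation clustering problem of Bansal et al.~\cite{BBC04}, also called {\em Cluster Editing}, each edge of a complete graph carries a positive or a negative sign.
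A partition of the vertices into clusters errs on a positive edge if it separates the two ends, and on a negative edge if it keeps them together.
The aim is to make as few errors as possible.

{\em Capacitated} Cluster Editing further requires every cluster to have at most $k$ vertices, for an integer $k$ given in the input.
Puleo and Milenkovic~\cite{PM15} obtained an approximation ratio of $6$, which Ji et al.~\cite{JCT24} lowered to $5.37$.
Recently, Ma, Chen, Chen, Lin, Ma and Wang~\cite{MCC26} reached $\frac{356}{203}+\epsilon$, the best ratio we are aware of.

Their algorithm returns the cheaper of two partitions.
One is sampled from a solution to the capacitated cluster linear program (LP).
The other is built by pivoting and then {\em downsized}, by chopping each oversized cluster arbitrarily into blocks of size $k$ and a remainder.
With the ordinary pivoting of Ailon et al.~\cite{ACN08}, a short analysis gives the ratio $1.9+\epsilon$.
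For their main theorem they switch to an LP-dependent pivoting rule with piecewise defined admission probabilities.
Three of the four sign patterns of a triangle then lead to polynomial inequalities in three variables, for which they appeal to an exact rational certificate~\cite[Lemma~7]{MCC26}.
For solving the LP they rely on the work of Garc\'ia-Soriano and Schohn~\cite{GS26}, which uses localization and weak regularity.

\subsection{Our results}
We prove the following theorem.
Since $\frac74=\frac{356}{203}-\frac3{812}$, it contains the main theorem of~\cite{MCC26}.

\begin{theorem}
\label{thm:main}
For every rational $0<\epsilon\le1$, there is a randomized algorithm for Capacitated Cluster Editing that always returns a feasible partition,
of expected cost at most $\frac74+\epsilon$ times the optimum.
On $n$ vertices, its expected running time is $n^{O(1/\epsilon^2)}$ times a polynomial in the encoding length of $\epsilon$, with exponents independent of $k$.
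\end{theorem}

We keep ordinary pivoting and improve the downsizing instead.
Up to a factor $1+\delta$, any partition can be downsized at a cost equal to the size of the {\em union} of its error set and the error set of an optimal solution (Theorem~\ref{thm:down}).
For each oversized cluster it suffices to try a small two-way cut and a random split.

The ratio now follows from a count.
Pivoting spreads its errors over a fractional packing of bad triangles, of total weight $\nu$ say.
The optimum $\OPT_k$ already pays for one of the three edges of each bad triangle, so the downsized partition costs about $\OPT_k+2\nu$ at most.
The sampled partition costs about $2\,\OPT_k-\frac23\nu$ at most.
Averaging with weights $\frac14$ and $\frac34$ cancels $\nu$ and leaves $\frac74\OPT_k$.

The two-way cuts come from Lemma~\ref{lem:cut}, which also serves as a separation routine for the dual of the capacitated LP.
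Thus conditional pivoting, the certificate, localization and weak regularity all drop out of the proof.
The only results used without proof are textbook facts on linear programming and the ellipsoid method.

\subsection{Related work}
Without capacities, the ratio went from a large constant~\cite{BBC04} to $4$~\cite{CGW05}, $2.5$~\cite{ACN08} and $2.06$~\cite{CMS15},
and stronger relaxations took it to $1.994+\epsilon$~\cite{CLN22} and $1.73+\epsilon$~\cite{CLL23}.
Cao et al.~\cite{CCL24} introduced the cluster LP and obtained $1.485+\epsilon$.
This was improved to $1.3865+\epsilon$ by Garc\'ia-Soriano and Schohn~\cite{GS26} and to just below $\frac43$ by Azizeddin and Kipouridis~\cite{AK27}, in both cases with computer assistance.

The closest work is the $(1.9+\epsilon)$-approximation in~\cite[Section~4]{MCC26}.
From it we take the two-branch design, the observation that blocks of size $k$ separate the fewest pairs, and the bound $\frac23$ on the slack of a bad triangle.
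The sampling procedure and its separation probabilities are due to Cao et al.~\cite{CCL24}, and the triangle packing to Ailon et al.~\cite{ACN08}.
All of these facts are reproved below.
Earlier, Lee et al.~\cite{LFL25} combined sampling with greedy pivoting to get the ratio $\frac{18}{11}+\epsilon$ for chromatic correlation clustering without capacities.

Solving the cluster LP by approximate dual separation is the approach of~\cite{GS26}.
The separation theorem stated there places no bound on the size of the returned set, so we prove the capacitated statement that we need directly.
Our Lemma~\ref{lem:cut} follows the guess-and-linearize method of Arora et al.~\cite{AKK99}, in the form used by Barman~\cite{Bar15} for dense subgraphs,
with Maurey's sampling argument~\cite{Pis81} and pipage rounding~\cite{AS04}.
The approximation of a cheap cluster by one neighborhood, through Eq.~\eqref{eq:nbr} below, is also used in~\cite{GS26}.
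What we add is to sample only the {\em difference} between the cluster and that neighborhood.
This makes the error proportional to the cost of the cluster, and one argument replaces the three cost regimes of~\cite{GS26}.

\subsection{Organization of the paper}
Section~2 fixes the notation and recalls the LP.
Section~3 proves the cut lemma and the downsizing theorem.
Section~4 solves the LP, presents the algorithm and proves Theorem~\ref{thm:main}.
Section~5 concludes.

\section{Preliminaries}
An instance is a complete edge-signed graph $G=(V,E^+\cup E^-)$ on $n\ge2$ vertices, with a capacity $k$; we may assume $1\le k\le n$.
A partition is {\em $k$-feasible} if all its parts have size at most $k$.
The {\em error set} $\Err(\mcP)$ of a partition $\mcP$ consists of the positive edges between parts and the negative edges within parts, and $\cost(\mcP)=|\Err(\mcP)|$.
Throughout, $\mcO$ is a fixed optimal $k$-feasible partition, $\OPT_k=\cost(\mcO)$, and $0<\delta\le1$ is rational.
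Running times omit factors polynomial in the encoding length of the numerical input.

Let $e^-(S)$ be the number of negative edges inside $S\subseteq V$, and $\partial(S)$ the number of positive edges with exactly one end in $S$.
The cost of the cluster $S$ is $c(S)=e^-(S)+\frac12\partial(S)$, so that $\cost(\mcP)=\sum_{S\in\mcP}c(S)$.
Let $N^+[u]$ consist of $u$ and its positive neighbors, and let $d^+(u)=|N^+[u]|-1$.
Counting edges from their ends in $S$ gives
\begin{align}
2c(S)&=\sum_{u\in S}\bigl|N^+[u]\,\triangle\,S\bigr|,\label{eq:nbr}\\
c(S)&=\binom{|S|}2-\frac12\sum_{u\in S}d^+(u)+\partial(S).\label{eq:cut}
\end{align}
We write $\one_S$ for the indicator vector of $S$, $\|\cdot\|$ for the Euclidean norm, and $w(S)=\sum_{u\in S}w_u$ for a vector $w$.

A triangle is {\em bad} if exactly two of its edges are positive.
Every partition errs on at least one edge of every bad triangle.

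\subsection{The capacitated cluster linear program}
With $\mcF_k=\{S\subseteq V:1\le|S|\le k\}$, the Cluster-LP is
\begin{equation}
\label{eq:lp}
\min\ L(z)=\sum_{S\in\mcF_k}c(S)z_S\qquad\mbox{s.t.}\qquad\sum_{S\in\mcF_k:\,v\in S}z_S=1\ \ (v\in V),\qquad z\ge0.
\end{equation}
For a feasible $z$, let $x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S\in[0,1]$.
This is the total weight of the sets containing $u$ but not $v$, and also of those containing $v$ but not $u$.
Hence
\begin{equation}
\label{eq:obj}
L(z)=\sum_{e\in E^+}x_e+\sum_{e\in E^-}(1-x_e).
\end{equation}
For any third vertex $p$, a set containing $u$ but not $v$ contains either $u$ but not $p$, or $p$ but not $v$.
This gives the triangle inequality $x_{uv}\le x_{up}+x_{pv}$.

We use the ellipsoid method in the following form~\cite[Theorem~6.4.1]{GLS88}.
Suppose that a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$ each, and is given by a separation oracle.
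Then, in time polynomial in $n$ and $\varphi$, the method either finds a point that the oracle accepts or correctly declares the polyhedron empty.
In particular, {\em if every query is answered with a violated inequality of encoding length at most $\varphi$, then the polynomially many answers form an infeasible system},
because the run is a valid one for the polyhedron that these answers define.

\section{A downsizing theorem}
We first show how to find a nearly minimum cut with a side of prescribed size, where the error is measured by the cluster cost of that side.

\begin{lemma}
\label{lem:cut}
Given $w\in\mathbb Q^V$ and an integer $1\le s\le n$, one can deterministically compute in time $n^{O(1/\delta^2)}$ a set $T$ of size $s$ such that
\[
w(T)+\partial(T)\le w(S)+\partial(S)+\delta\,c(S)\qquad\mbox{for every set $S$ of size $s$.}
\]
\end{lemma}
\begin{proof}
Let $A$ be the symmetric $0/1$ matrix with columns $A_u=\one_{N^+[u]}$, and put
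\[
X=\{\xi\in[0,1]^V:\xi(V)=s\},\qquad f(\xi)=w^\top\xi+\xi^\top A(\one_V-\xi).
\]
Then $f(\one_S)=w(S)+\partial(S)$.

\smallskip\noindent{\em Rounding.}
A non-integral $\xi\in X$ has two fractional coordinates $u,v$.
The function $t\mapsto f(\xi+t\one_{\{u\}}-t\one_{\{v\}})$ is concave, since the coefficient of $t^2$ is $2A_{uv}-2\le0$.
So we can move in one of the two directions until $\xi_u$ or $\xi_v$ is integral, and arrive at a point where $f$ is no larger.
After at most $n$ such steps we have a set $T$ of size $s$ with $f(\one_T)\le f(\xi)$.

\smallskip\noindent{\em Linearizing.}
For $g\in\mathbb Q^V$, thought of as a guess for $A\one_S$, define
\[
f_g(\xi)=f(\xi)+\max_{\eta\in X}\,(g-A\xi)^\top(\eta-\xi)=(w+A\one_V-g)^\top\xi+\max_{\eta\in X}\,(g-A\xi)^\top\eta .
\]
By duality, $\max_{\eta\in X}h^\top\eta=\min\{s\theta+y(V):\theta\in\mathbb R,\ y\ge0,\ \theta\one_V+y\ge h\}$, so minimizing $f_g$ over $X$ is a linear program of polynomial size.
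Solve it, and round the minimizer to a set $T_g$.
The choice $\eta=\xi$ shows that $f\le f_g$ on $X$.
Moreover, $\|\eta-\one_S\|^2\le2s$ whenever $\eta\in X$ and $|S|=s$.
Hence, for every $S$ of size $s$,
\begin{equation}
\label{eq:guess}
f(\one_{T_g})\le f_g(\one_S)\le f(\one_S)+\sqrt{2s}\,\|g-A\one_S\|.
\end{equation}

\smallskip\noindent{\em Guessing.}
Let $r=\lceil64/\delta^2\rceil$ and $B_p=\{u\in N^+[p]:|N^+[u]|\le2s\}$.
The algorithm tries all the $n^{O(r)}$ vectors
\[
g=A\one_{B_p}+\frac mr\sum_{i=1}^r\sigma_iA_{u_i},\qquad p,u_1,\dots,u_r\in V,\quad m\in\{0,\dots,n\},\quad\sigma_i\in\{-1,1\},
\]
and returns the set $T_g$ with the least value of $f$.
It remains to show, for any fixed $S$ of size $s$, that one of these vectors makes the last term of Eq.~\eqref{eq:guess} at most $\delta\,c(S)$.

By Eq.~\eqref{eq:nbr}, some $p\in S$ has $|N^+[p]\triangle S|\le2c(S)/s$.
Let $W=B_p\triangle S$ and $m=|W|$.
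We claim that
\[
\sum_{u\in W}\max\{2s,|N^+[u]|\}\le8c(S).
\]
Indeed, the vertices $u\in W$ with $|N^+[u]|\le2s$ lie in $N^+[p]\triangle S$, so they contribute at most $4c(S)$.
Every other $u\in W$ lies in $S$ and has $|N^+[u]|\le2|N^+[u]\setminus S|$, so these contribute at most $4c(S)$ by Eq.~\eqref{eq:nbr}.
The claim gives both $m\le4c(S)/s$ and $\sum_{u\in W}\|A_u\|^2\le8c(S)$.

If $m=0$, then $g=A\one_S$.
Otherwise draw $u_1,\dots,u_r$ independently and uniformly from $W$, and let $\sigma_i=1$ if $u_i\in S$ and $\sigma_i=-1$ if not.
The vectors $m\sigma_iA_{u_i}$ are independent with mean $A\one_S-A\one_{B_p}$, and therefore
\[
\E\,\|g-A\one_S\|^2\le\frac1r\,\E\,\|mA_{u_1}\|^2=\frac mr\sum_{u\in W}\|A_u\|^2\le\frac{32\,c(S)^2}{rs}\le\frac{\delta^2c(S)^2}{2s}.
\]
Some outcome is at most the expectation, and it is the required vector.
\end{proof}

We now describe how to downsize a partition $\mcP$.
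Parts of size at most $k$ are kept.
For a part $C$ with $|C|>k$, form the following $k$-feasible partitions of $C$, and keep the one with the fewest errors inside $C$.
\begin{itemize}
\item[(a)] For each integer $s$ with $|C|/2\le s\le k$, take $\{T,C\setminus T\}$, where $T$ is given by Lemma~\ref{lem:cut} in the induced graph $G[C]$ with $w=0$.
\item[(b)] Order $C$ uniformly at random, and chop it into blocks of size $k$ and at most one smaller block.
\end{itemize}
This takes expected time $n^{O(1/\delta^2)}$.

\begin{theorem}[Downsizing]
\label{thm:down}
For every partition $\mcP$, the downsized partition $\mcQ$ satisfies
\[
\E[\cost(\mcQ)]\le(1+\delta)\,|\Err(\mcP)\cup\Err(\mcO)|.
\]
\end{theorem}
\begin{proof}
On the edges between different parts of $\mcP$, the partitions $\mcP$ and $\mcQ$ make the same errors.
Fix a part $C$ of $\mcP$, and let $b$ be the number of edges of $\Err(\mcP)\cup\Err(\mcO)$ inside $C$.
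Thus $b$ is $e^-(C)$ plus the number of positive edges inside $C$ that $\mcO$ separates.
It suffices to show that $\mcQ$ makes at most $(1+\delta)b$ errors inside $C$ in expectation.
This is clear if $|C|\le k$, so assume $|C|>k$.

Suppose first that some part of $\mcO$ meets $C$ in a set $S$ with $|S|\ge|C|/2$.
With $\partial$ and $c$ taken in $G[C]$, we have $c(S)\le e^-(C)+\partial(S)\le b$.
The number of errors of candidate~(a) for $s=|S|$ is then at most
\[
e^-(C)+\partial(T)\le e^-(C)+\partial(S)+\delta\,c(S)\le(1+\delta)b.
\]

Otherwise $\mcO$ separates each vertex of $C$ from more than half of $C$, so it separates a fraction $\rho\ge\frac12$ of the $M=\binom{|C|}2$ edges inside $C$.
All these edges are counted in $b$, so $\rho M\le b$.
Now, moving a vertex from one part to another that is at least as large decreases the number of separated pairs.
Hence a $k$-feasible partition of $C$ separating the fewest pairs has at most one part of size less than $k$, that is, it has the part sizes of candidate~(b).
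By symmetry, that candidate therefore separates each edge with the same probability $\pi\le\rho$.
Its expected number of errors is $h(\pi)$, where
\[
h(t)=(1-t)\,e^-(C)+t\,(M-e^-(C))=tM+(1-2t)\,e^-(C).
\]
The function $h$ is affine, $h(0)=e^-(C)\le b$, and $h(\rho)\le\rho M\le b$.
So $h(\pi)\le b$.
\end{proof}

\section{The approximation algorithm}
A second application of Lemma~\ref{lem:cut} solves the Cluster-LP to the accuracy we need.

\begin{theorem}[Approximate fractional solution]
\label{thm:lp}
One can deterministically compute, in time $n^{O(1/\delta^2)}$, a feasible solution $z$ to Eq.~\eqref{eq:lp}, of polynomial support and encoding length,
with $L(z)\le(1+2\delta)\OPT_k$.
\end{theorem}
\begin{proof}
If the components of $(V,E^+)$ are cliques of size at most $k$, they give a solution of cost zero.
Otherwise $1\le\OPT_k\le n^2$.
For $\beta=1,2,\dots$ in turn, run the ellipsoid method on the system
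\begin{equation}
\label{eq:dual}
q(V)\ge(1+2\delta)\beta,\qquad q(S)\le c(S)\quad(S\in\mcF_k),
\end{equation}
answering a query $q\in\mathbb Q^V$ as follows.
If the first inequality is violated, return it.
If not, apply Lemma~\ref{lem:cut} with $w_u=-q_u-\frac12d^+(u)$ for each $s=1,\dots,k$.
By Eq.~\eqref{eq:cut}, the resulting sets $T_s$ satisfy
\[
c(T_s)-q(T_s)\le(1+\delta)c(S)-q(S)\qquad\mbox{whenever }|S|=s.
\]
If $q(T_s)>c(T_s)$ for some $s$, return the inequality of $T_s$.
Otherwise abandon the run.

When a run is abandoned, $q(S)\le(1+\delta)c(S)$ holds for all $S\in\mcF_k$.
Summing over the parts of $\mcO$ gives $(1+2\delta)\beta\le q(V)\le(1+\delta)\OPT_k$, and so $\beta<\OPT_k$.
We stop at the first run that is completed, which thus has $\beta\le\OPT_k$.
Its answers form an infeasible subsystem of Eq.~\eqref{eq:dual}.

Let $\mcF'$ consist of the singletons and the polynomially many sets $T_s$ returned in this run.
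The Cluster-LP restricted to $\mcF'$ is feasible.
Its dual is $\max\{q(V):q(S)\le c(S)\mbox{ for all }S\in\mcF'\}$, whose value is less than $(1+2\delta)\beta$ by the infeasibility.
Solving the restricted LP yields $z$.
\end{proof}

The complete algorithm is Algorithm~\ref{alg:main}.
Both of its branches produce $k$-feasible partitions.

\begin{algorithm}[htbp]
\caption{Sampling, ordinary pivoting and downsizing.\label{alg:main}}
\begin{algorithmic}[1]
\Require $G=(V,E^+\cup E^-)$, $k$, a rational $0<\epsilon\le1$;
\Ensure a $k$-feasible partition $\mcH$.
\State $\delta\gets\epsilon/4$; compute $z$ by Theorem~\ref{thm:lp};
\State $U\gets V$, $\mcR\gets\emptyset$;\Comment{sampling branch}
\While{$U\ne\emptyset$}
  \State draw $S$ independently, with probability proportional to $z_S$;
  \State add $S\cap U$ to $\mcR$ if it is nonempty; $U\gets U\setminus S$;
\EndWhile
\State $U\gets V$, $\mcP\gets\emptyset$;\Comment{pivoting branch}
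\While{$U\ne\emptyset$}
  \State draw a pivot $p\in U$ uniformly;
  \State add $N^+[p]\cap U$ to $\mcP$; $U\gets U\setminus N^+[p]$;
\EndWhile
\State downsize $\mcP$ to $\mcQ$ as in Section~3;
\State \textbf{return} the cheaper partition $\mcH$ of $\mcR$ and $\mcQ$.
\end{algorithmic}
\end{algorithm}

\subsection{The performance analysis}
For a bad triangle $\tau$, let $\lambda_\tau$ be the probability that a specified vertex of $\tau$ is drawn as the pivot while all three vertices of $\tau$ are still in $U$.
Since pivots are uniform, this probability is the same for the three vertices.
We bound both branches in terms of $\nu=\sum_\tau\lambda_\tau$, where sums over $\tau$ always range over bad triangles.

\begin{lemma}
\label{lem:pivot}
Every edge $e$ satisfies $\sum_{\tau\ni e}\lambda_\tau=\Pr[e\in\Err(\mcP)]\le1$.
Moreover, $\nu\le\OPT_k$ and
\[
\E[\cost(\mcQ)]\le(1+\delta)(\OPT_k+2\nu).
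\]
\end{lemma}
\begin{proof}
Consider an iteration with pivot $p$ that starts with both ends of $e=uv$ in $U$.
If $p\in\{u,v\}$, then $e$ is decided correctly.
Otherwise a negative $e$ becomes an error in this iteration exactly when both $pu$ and $pv$ are positive, and a positive $e$ exactly when just one of them is positive.
In both cases the condition says that $puv$ is a bad triangle.
An edge becomes an error at most once, which proves the first statement.

Each bad triangle has at least one edge in $\Err(\mcO)$, and so at most two edges outside it.
Summing the first statement over the edges in $\Err(\mcO)$ gives $\nu\le\OPT_k$.
Summing it over the other edges gives $\E\,|\Err(\mcP)\setminus\Err(\mcO)|\le2\nu$.
Now apply Theorem~\ref{thm:down}.
\end{proof}

\begin{lemma}
\label{lem:sample}
$\E[\cost(\mcR)]\le2L(z)-\frac23\nu$.
\end{lemma}
\begin{proof}
An edge $e$ is decided by the first drawn set that contains at least one of its ends.
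The sets containing exactly one end have weight $2x_e$, and those containing both have weight $1-x_e$.
So $\mcR$ separates $e$ with probability $2x_e/(1+x_e)$.
By Eq.~\eqref{eq:obj}, $\E[\cost(\mcR)]=2L(z)-\sum_ed_e$, with the nonnegative {\em slacks}
\[
d_e=\frac{2x_e^2}{1+x_e}\quad(e\in E^+),\qquad\quad d_e=\frac{(1-x_e)(1+2x_e)}{1+x_e}\quad(e\in E^-).
\]
Let a bad triangle have $x$-values $a,b$ on its positive edges and $t$ on its negative edge, so that $t\le\min\{1,a+b\}$.
By the Cauchy--Schwarz inequality, the positive edges have total slack
\[
\frac{2a^2}{1+a}+\frac{2b^2}{1+b}\ge\frac{2(a+b)^2}{2+a+b}\ge\frac{2t^2}{2+t}\ge\frac23t^2.
\]
The negative edge has slack $(1-t^2)\bigl(1-\frac{t^2}{(1+t)^2}\bigr)\ge\frac34(1-t^2)$.
The three slacks thus add up to at least $\frac23$, and Lemma~\ref{lem:pivot} gives
$\sum_ed_e\ge\sum_\tau\lambda_\tau\sum_{e\in\tau}d_e\ge\frac23\nu$.
\end{proof}

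\subsection{The resulting approximation guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\cost(\mcH)\le\frac34\cost(\mcR)+\frac14\cost(\mcQ)$.
By Lemmas~\ref{lem:pivot} and~\ref{lem:sample} and Theorem~\ref{thm:lp},
\begin{align*}
\E[\cost(\mcH)]&\le\frac34\Bigl(2L(z)-\frac23\nu\Bigr)+\frac{1+\delta}4\,(\OPT_k+2\nu)\\
&=\frac32L(z)+\frac14\OPT_k+\frac\delta4\,(\OPT_k+2\nu)\\
&\le\Bigl(\frac74+\frac{15}4\delta\Bigr)\OPT_k\le\Bigl(\frac74+\epsilon\Bigr)\OPT_k.
\end{align*}
Computing $z$ and downsizing take expected time $n^{O(1/\epsilon^2)}$.
The pivoting branch has at most $n$ iterations.
Since $\sum_Sz_S\le n$, each draw of the sampling branch contains a given vertex with probability at least $1/n$, so this branch has at most $n^2$ iterations in expectation.
All probabilities are rationals of polynomial encoding length, and can be realized exactly from random bits by rejection sampling in expected polynomial time.
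\end{proof}

\section{Conclusion}
We have shown that cluster sampling and ordinary pivoting approximate Capacitated Cluster Editing within $\frac74+\epsilon$.
The gain over the ratio $1.9+\epsilon$ obtained from the same two procedures in~\cite{MCC26} comes entirely from the downsizing theorem,
which charges once for each edge on which the pivot partition or the optimum errs.
It would be interesting to know whether the stronger roundings of~\cite{CCL24,GS26,AK27} can be combined with this theorem,
and whether the capacitated problem is any harder to approximate than the uncapacitated one.

\begin{thebibliography}{99}
\bibitem{AS04}
A.~A. Ageev and M.~I. Sviridenko.
Pipage rounding: a new method of constructing algorithms with proven performance guarantee.
{\em Journal of Combinatorial Optimization}, 8:307--328, 2004.

\bibitem{ACN08}
N.~Ailon, M.~Charikar, and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
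{\em Journal of the ACM}, 55(5), Article 23, 2008.

\bibitem{AKK99}
S.~Arora, D.~Karger, and M.~Karpinski.
Polynomial time approximation schemes for dense instances of NP-hard problems.
{\em Journal of Computer and System Sciences}, 58:193--210, 1999.

\bibitem{AK27}
S.~Azizeddin and E.~Kipouridis.
Correlation clustering beyond the integrality gap of the cluster LP.
arXiv:2612.40007.

\bibitem{BBC04}
N.~Bansal, A.~Blum, and S.~Chawla.
Correlation clustering.
{\em Machine Learning}, 56:89--113, 2004.

\bibitem{Bar15}
S.~Barman.
Approximating Nash equilibria and dense subgraphs via an approximate version of Carath\'eodory's theorem.
arXiv:1406.2296.

\bibitem{CCL24}
N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl.
Understanding the cluster LP for correlation clustering.
In {\em STOC 2024}. Full version: arXiv:2404.17509.

\bibitem{CGW05}
M.~Charikar, V.~Guruswami, and A.~Wirth.
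Clustering with qualitative information.
{\em Journal of Computer and System Sciences}, 71:360--383, 2005.

\bibitem{CMS15}
S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev.
Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs.
In {\em STOC 2015}.

\bibitem{CLL23}
V.~Cohen-Addad, E.~Lee, S.~Li, and A.~Newman.
Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering.
In {\em FOCS 2023}.

\bibitem{CLN22}
V.~Cohen-Addad, E.~Lee, and A.~Newman.
Correlation clustering with Sherali-Adams.
In {\em FOCS 2022}.

\bibitem{GS26}
D.~Garc\'ia-Soriano and A.~Schohn.
Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering.
arXiv:2607.27829.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
{\em Geometric Algorithms and Combinatorial Optimization}.
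Springer, 1988.

\bibitem{JCT24}
S.~Ji, Y.~Cheng, J.~Tan, and Z.~Zhao.
An improved approximation algorithm for the capacitated correlation clustering problem.
{\em International Journal of Foundations of Computer Science}, 2024.

\bibitem{LFL25}
D.~Lee, C.~Fan, and E.~Lee.
1.64-approximation for chromatic correlation clustering via chromatic cluster LP.
arXiv:2507.15417.

\bibitem{MCC26}
C.~Ma, G.~Chen, Y.~Chen, G.~Lin, J.~Ma, and L.~Wang.
Improved approximation algorithms for capacitated cluster editing.
arXiv:2611.05916.

\bibitem{Pis81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
{\em S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{PM15}
G.~J. Puleo and O.~Milenkovic.
Correlation clustering with constrained cluster sizes and extended weights bounds.
{\em SIAM Journal on Optimization}, 25:1857--1872, 2015.
\end{thebibliography}

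\end{document}
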